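# Optimal rates and exact constants for statistical inverse problems with unbounded bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function $f$ lies in an ellipsoid of smoothness $p$ relative to an orthonormal basis indexed by $\mathbb Z^d$. The target is $T(f)$, where $T$ is a diagonal operator of order $q\in[0,p)$. Koo (1993) found the optimal rate $n^{-(p-q)/(2p+d)}$ for uniformly bounded bases. We keep his conditions on the errors and the design, and drop boundedness. Every basis admits a modulus $U$ that limits how strongly it concentrates on rare events. Given $U$, an estimator that does not use $p$ attains the rate $n^{-(p-q)/(2p+d)}+U(1/n)^{(p-q)/d}$, and for each $U$ this rate is optimal for some basis. Koo's rate therefore holds for all bases with modulus $U$ if and only if $U(x)=O(x^{d/(2p+d)})$. With normal errors, the minimax risk is asymptotic to a Pinsker-type bound for all such bases if and only if $U(x)=o(x^{d/(2p+d)})$. For bases bounded in $L^r$, $r>2$, the two criteria are $r\ge 2+d/p$ and $r>2+d/p$.

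## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with $E(Y\mid X)=f(X)$. We wish to recover $T(f)$ for a known linear operator $T$, such as differentiation, fractional differentiation or deconvolution. Smoothness of $f$ is expressed through its coefficients in an orthonormal basis $\psi_1,\psi_2,\dots$. Koo (1993) determined the optimal rate when the $\psi_k$ are uniformly bounded. We ask what is needed in place of this assumption, and what the rate becomes when that requirement fails.

Put $K_J=\sum_{k\le J}\psi_k^2$. Three kinds of unbounded bases should be kept in mind.

**Example 1 (Polynomial growth).** For the Haar and Legendre bases on an interval, $K_J\le CJ^a$ with $a=1$ and $a=2$, respectively.

**Example 2 (Finite moments).** It may be known only that $\sup_kE|\psi_k(X)|^r<\infty$ for some $r>2$.

**Example 3 (Weighted trigonometric functions).** Let $X$ have density $g(x)=(1+a)x^a$ on $[0,1]$, with $a>0$. Dividing the trigonometric basis by $g^{1/2}$ gives an orthonormal basis of $L^2(P_X)$. Every $K_J$ is unbounded, and for $a\ge1$ the first basis function has no fourth moment.

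Most later work concerns Example 1. Caponnetto and De Vito (2007) and Blanchard and Mücke (2018) assume a bounded kernel. Fischer and Steinwart (2020) and Zhang, Li and Lin (2024) reach Koo's rate under an embedding condition, which here amounts to $a<1+2p/d$. Supremum bounds on $K_J$ also underlie the theory of series least squares in Belloni et al. (2015).

For Example 2, Zhang, Duchi and Wainwright (2015) use at least four moments. Hansen (2015) studies least squares under moment conditions. Matrix laws of large numbers of the kind used there require $J^{r/(r-2)}\log J=o(n)$, which suffices for Koo's rate in probability when $r>2+d/p$. Mourtada (2022) instead places conditions on all linear combinations of the regressors. Pathak, Wainwright and Xiao (2024) express minimax risks over ellipsoids, within a constant factor, by a variational problem involving the inverse of the random Gram matrix. In a model on a finite set, Biau (2026) isolates a term in the risk due to directions that the sample misses.

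We use one condition of Lindeberg type, indexed by a modulus $U$, which covers all three examples. It gives an explicit bound in mean square with no logarithmic loss, and the bound is sharp for every $U$. We also find exactly which moduli guarantee the analogue of the constant of Pinsker (1980). For sharp constants in regression and in Gaussian inverse problems, see Efromovich (1996) and Cavalier and Tsybakov (2002). Our converse statements concern the family of all bases with a given modulus. An individual basis in that family may allow a faster rate.

The rate is attained in three steps.

**Smoothing step.** Estimate the coefficients of $f$ recursively, on spaces of increasing dimension, damping the observations at which $K_J$ is large.

**Selection step.** Keep a block of coefficients only when independent estimates of it agree.

**Inversion step.** Apply $T$.

The recursion is the normalized least mean squares rule of Nagumo and Noda (1967), a relative of the randomized Kaczmarz method [Strohmer and Vershynin (2009)]. Increasing spaces are used similarly by Krieg (2019) and Zhang and Simon (2022). The selection step is a variant of block thresholding [Hall, Kerkyacharian and Picard (1998)]. The extremal bases use a mixing device of Olevskii (1975).

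Section 2 states the results and Section 3 proves them. The proofs of the lemmas are in the Appendix.

## 2. Main result

Let $F$ be a real inner product space of functions on a subset of $\mathbb R^d$, and let $G$ be a real Hilbert space. Their orthonormal bases are $\{\psi_j\}$ and $\{\varphi_j\}$, $j\in\mathbb Z^d$. We number the indices $k=1,2,\dots$ in order of increasing $|j|$. Fix $0\le q<p$ and put
$$s=p/d,\qquad t=q/d,\qquad \gamma=\frac1{2s+1}=\frac d{2p+d},\qquad B_l=\{k:2^l\le k<2^{l+1}\}.$$
With $\theta_k=\langle f,\psi_k\rangle_F$ and $a_k=1+|j|^{2p}\asymp k^{2s}$, let
$$\mathcal F=\Big\{f\in F:\sum_ka_k\theta_k^2\le C_1\Big\},\qquad T(f)=\sum_k\rho_k\theta_k\varphi_k .$$
We say that $T$ has order $q$, and assume this throughout, if
$$|\rho_k|\le Ck^t\ \text{ for all }k,\qquad \sum_{k\in B_l}\rho_k^2\ge c\,2^{l(2t+1)}\ \text{ for all large }l.\tag{2.1}$$
This holds when $|\rho_j|\asymp(1+|j|)^q$. It also holds when
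$$|\rho_j|=Q(j)+o(|j|^q),\tag{2.2}$$
where $Q\ge0$ is continuous off the origin, positively homogeneous of degree $q$ and not identically zero. Koo's operators are thus included. In his examples, the complex exponentials are to be replaced by sines and cosines.

We use Koo's terminology. A sequence $b_n$ is a *lower rate* if
$$\lim_{c\to0}\liminf_n\inf_{\hat T_n}\sup_{f\in\mathcal F}P_f(\|\hat T_n-T(f)\|_G>cb_n)=1.$$
It is *achievable* if some estimators have error $O_P(b_n)$ uniformly over $\mathcal F$. It is *optimal* if it has both properties. We also write
$$\mathcal R_n=\inf_{\hat T_n}\sup_{f\in\mathcal F}E_f\|\hat T_n-T(f)\|_G^2 .$$

The law of $X$ does not depend on $f$. The law of $Y$ given $X=x$, denoted by $P_{x,f(x)}$, depends on $f$ only through $f(x)$. The first three conditions are those of Koo.

**Condition 1.** $\mathrm{KL}(P_{x,f_1(x)},P_{x,f_2(x)})\le C_2|f_1(x)-f_2(x)|^2$ for $f_1,f_2\in\mathcal F$.

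**Condition 2.** $\operatorname{Var}_f(Y\mid X=x)\le\sigma^2$ for all $x$ and all $f\in\mathcal F$.

**Condition 3.** $C_3\|u\|_F^2\le Eu(X)^2\le C_4\|u\|_F^2$ for $u\in F$, where $C_3>0$.

A *modulus* is a nondecreasing function $U$ on $[0,\infty)$ such that $U(0)=U(0+)=0$, $U(1)=1$ and $U(x)/x$ is nonincreasing. In particular, $U(x)\ge x$ on $[0,1]$, and $U(bx)\le bU(x)$ for $b\ge1$. Let $F_J$ be the span of $\psi_1,\dots,\psi_J$, and put
$$\lambda(J,m)=\sup\big\{E[u(X)^2\,1\{K_J(X)>m\}]:u\in F_J,\ \|u\|_F\le1\big\}.$$

**Condition 4($U$).** The function $\omega(x)=\sup\{\lambda(J,m):J\,U(1/m)\le x\}$ tends to $0$ as $x\to0$.

**Lemma 2.1.** *Under Condition 3, Condition 4($U$) holds in each of the following cases.*

(i) *$E[\psi_k(X)^2\,1\{X\in S\}]\le C\,U(P(X\in S))$ for all $k$ and all measurable $S$.*

(ii) *The $\psi_k$ are bounded in $L^r(P_X)$, $2<r\le\infty$, and $U(x)=x^{1-2/r}$.*

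(iii) *$K_J\le CJ^a$ for all $J$, where $a\ge1$, and $U(x)=x^{1/a}$.*

(iv) *The family $\{u(X)^2:\|u\|_F\le1\}$ is uniformly integrable, and $U(x)=x$.*

*Moreover, every basis satisfying Condition 3 satisfies Condition 4($U$) for some modulus $U$.*

Koo's fourth condition is the case $r=\infty$. Example 3 falls under (i) with $U(x)=x^{1/(1+a)}$, because a set of Lebesgue measure $y$ has probability at least $y^{1+a}$.

**Theorem 1.** *Let $U$ be a modulus, and put*
$$b_n=n^{-(p-q)/(2p+d)}+U(1/n)^{(p-q)/d}.$$

(a) *There are estimators $\hat T_n$, constructed from the bases, $T$, $q/d$ and $U$ alone, such that under Conditions 2, 3 and 4($U$), for every $p>q$ and $C_1>0$,*
$$\sup_{f\in\mathcal F}E_f\|\hat T_n-T(f)\|_G^2=O(b_n^2).$$

(b) *Let $X$ be uniform on $[0,1]^d$. There is a complete orthonormal basis of $F=L^2[0,1]^d$, depending only on $U$ and $d$, that satisfies (i) of Lemma 2.1 and for which $b_n$ is the optimal rate under Conditions 1 and 2.*

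(c) *The rate $n^{-(p-q)/(2p+d)}$ is optimal in every model satisfying Conditions 1–3 and 4($U$) if and only if $U(x)=O(x^\gamma)$ as $x\to0$.*

For the exact constant we need the $J\times J$ matrices
$$\Sigma=(E\psi_k(X)\psi_{k'}(X))_{k,k'\le J},\qquad \Gamma=\frac{\sigma^2}{n}\Sigma^{-1},\qquad A=\operatorname{diag}(a_k),\qquad R=\operatorname{diag}(\rho_k^2).$$
Let $\mathcal O=\{\Omega\succeq0:\operatorname{tr}A\Omega\le C_1\}$ and define
$$\Psi(\Omega,\Gamma)=\operatorname{tr}R\{\Omega-\Omega(\Omega+\Gamma)^{-1}\Omega\},\qquad \Pi_{n,J}=\max_{\Omega\in\mathcal O}\Psi(\Omega,\Gamma),\qquad \Pi_n=\sup_J\Pi_{n,J}.$$
This is Pinsker's bound for correlated noise. It corresponds to the functional of Pathak, Wainwright and Xiao (2024) with the random Gram matrix replaced by its mean.

**Theorem 2.** *Let $Y$ given $X$ be $N(f(X),\sigma^2)$, with $\sigma>0$.*

(a) *Suppose that Conditions 3 and 4($U$) hold and that $U(x)=o(x^\gamma)$. Then $\mathcal R_n/\Pi_n\to1$. There are estimators with maximal risk at most $(1+o(1))\Pi_n$ that depend on the law of $X$ only through $C_3$, $C_4$, $U$ and $\omega$. They satisfy this bound for all errors obeying Condition 2.*

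(b) *If the basis is orthonormal in $L^2(P_X)$ and (2.2) holds, then*
$$\Pi_n\sim\frac{2p+d}{2q+d}\,C_1\left[\frac{\sigma^2(p-q)\,I_Q}{n\,C_1(2p+d)(p+q+d)}\right]^{2(p-q)/(2p+d)},\qquad I_Q=\int_{S^{d-1}}Q^{(2p+d)/(p-q)} .$$
*The integral is with respect to surface measure, or counting measure when $d=1$.*

(c) *If $U(x)$ is not $o(x^\gamma)$, then $\limsup_n\mathcal R_n/\Pi_n$ can be made arbitrarily large by a choice of basis satisfying Condition 4($U$), with $X$ uniform and $F=L^2[0,1]^d$.*

Unlike those of Theorem 1, the estimators of Theorem 2 use $p$, $C_1$ and $\sigma$. Neither theorem requires $p>d/2$.

**Corollary.** *Let $2<r<\infty$. Under Conditions 1–3, the rate*
$$n^{-(p-q)\min\{1/(2p+d),\ (r-2)/(rd)\}}$$
*is achievable for every basis bounded in $L^r(P_X)$, and it is optimal for some such basis. Koo's rate is optimal for all such bases if and only if $r\ge2+d/p$. With normal errors of constant variance, $\mathcal R_n\sim\Pi_n$ for all such bases if and only if $r>2+d/p$.*

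In Example 3, for instance, Koo's rate holds for $a\le2p$ and the exact constant holds for $a<2p$.

## 3. Proof

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on $f\in\mathcal F$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms of a matrix. Put
$$r_n=n^{-2(s-t)\gamma}=n^{\gamma(2t+1)-1},$$
the square of Koo's rate.

### Lower rates of convergence

We first check that Koo's argument shows $r_n^{1/2}$ to be a lower rate under (2.1) and Conditions 1 and 3. Take $2^l\asymp n^\gamma$. By (2.1), there is a set $I\subset B_l$ with $\#I\ge c2^l$ on which $|\rho_k|\ge c2^{lt}$. For small $\varepsilon>0$, the functions
$$\varepsilon n^{-1/2}\sum_{k\in I}\alpha_k\psi_k,\qquad \alpha\in\{0,1\}^I,$$
belong to $\mathcal F$. The Varshamov–Gilbert bound selects at least $2^{\#I/8}$ of them that differ pairwise in at least $\#I/8$ places. Their images under $T$ are $c\varepsilon r_n^{1/2}$ apart. The Kullback–Leibler divergences between the corresponding laws of the sample are at most $C_2C_4\varepsilon^2\#I$. By Fano's lemma, any test among them has maximal error probability at least $1-C\varepsilon^2-o(1)$. Letting $\varepsilon\to0$ proves the claim. Both tools can be found in Tsybakov (2009), Chapter 2.

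The second term of $b_n$ comes from functions that vanish at every design point.

**Lemma 3.1.** *Let $U$ be a modulus and let $X$ be uniform on $[0,1]^d$. For $l\ge0$, let $\mu_l$ be the smallest number $2^{-i}$, with $i\ge0$ an integer, such that $U(2^{-i})\ge2^{-l}$. There is a complete orthonormal basis of $L^2[0,1]^d$ with the following properties.*

(a) *The function $g_l=2^{-l/2}\sum_{k\in B_l}\psi_k$ has absolute value $\mu_l^{-1/2}$ on a set of measure $\mu_l$ and vanishes elsewhere.*

(b) *$|\psi_k|\le2^{-l/2}|g_l|+5$ for $k\in B_l$.*

(c) *Condition (i) of Lemma 2.1 holds with $C=52$.*

Use this basis and fix an integer $N\ge4$. Let $l$ be the least integer with $2^{-l}\le U(1/n)/(2N)$. Then $U(1/(2Nn))\ge2^{-l}$, and so $\mu_l\le1/(Nn)$. The event that $g_l(X_1)=\dots=g_l(X_n)=0$ therefore has probability at least $1-1/N$.

For a suitable $c$, the functions $f_b=(b/N)c2^{-ls}g_l$, $b=1,\dots,N$, belong to $\mathcal F$. On the event just described, they all induce the same law of the sample. By (2.1), $\|T(g_l)\|_G\ge c2^{lt}$ for large $n$. Hence the closed balls of radius $c_NU(1/n)^{s-t}$ about the points $T(f_b)$ are disjoint, where $c_N$ does not depend on $U$. For any estimator there is then a $b$ for which the event occurs and $\hat T_n$ lies in the $b$th ball with $P_{f_b}$-probability at most $1/N$. Thus, for large $n$,
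$$\inf_{\hat T_n}\sup_{f\in\mathcal F}P_f\big(\|\hat T_n-T(f)\|_G>c_NU(1/n)^{s-t}\big)\ge1-2/N.\tag{3.1}$$
So $U(1/n)^{s-t}$ is a lower rate for this basis. Using, for each $n$, the larger of the two lower rates shows that $b_n$ is a lower rate.

### Achievability

Let $n\ge14$, and let $L\ge0$ be an integer with $2^LU(1/n)\le1$. For $0\le l\le L$, set
$$m_l=n\,2^{-(L-l)/2},\qquad n_l=\lfloor n\,2^{-(L-l)/4}/7\rfloor .$$
Then $\sum_ln_l\le n$. Start from $v=0$ and run stages $l=0,\dots,L$. At stage $l$, extend $v$ by zeros to dimension $2^{l+1}-1$, and put $z(x)=(\psi_k(x))_{k<2^{l+1}}$. For each of $n_l$ unused observations $(X,Y)$, make the update
$$v\ \leftarrow\ v+\frac{z(X)\{Y-z(X)^\top v\}}{m_l+|z(X)|^2}.\tag{3.2}$$
The output is linear in the responses. The next lemma shows that it behaves like an observation in a sequence model.

**Lemma 3.2.** *Under Conditions 2, 3 and 4($U$), the output can be written as $v=(\theta_k)_{k<2^{L+1}}+\beta+\xi$, where*
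$$E|\beta|^2\le C2^{-2Ls},\qquad E\xi\xi^\top\preceq C\sigma^2n^{-1}I .$$
*The constant $C$ does not depend on $n$, $L$ or $f\in\mathcal F$.*

Fix an integer $\nu>2t+1$. Split the sample into $2\nu+1$ parts of size $n'=\lfloor n/(2\nu+1)\rfloor$. Let $L$ be the largest integer with $2^LU(1/n')\le1$, so that $2^{-L}\le CU(1/n)$. Running (3.2) on each part gives independent copies $v^0,\dots,v^{2\nu}$ of $v$.

For a vector $x$, write $x_{(l)}$ for its restriction to $B_l$. Put $\tau_l=2^l/n$. A block $l\le L$ is *kept* if
$$\langle v^{2b-1}_{(l)},v^{2b}_{(l)}\rangle>\tau_l\qquad\text{for all }b=1,\dots,\nu .$$
Let $\hat\theta_{(l)}=v^0_{(l)}$ on kept blocks, and let all other coefficients be zero. Define $\hat T_n=\sum_k\rho_k\hat\theta_k\varphi_k$.

Put $d_l=E|\beta_{(l)}|^2$. By Lemma 3.2,
$$\sum_{l\le L}d_l\le C2^{-2Ls},\qquad E|v_{(l)}-\theta_{(l)}|^2\le C(d_l+\tau_l).\tag{3.3}$$
Since the selection is independent of $v^0$, the risk in block $l\le L$ is
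$$\mathcal E_l=E|v_{(l)}-\theta_{(l)}|^2\,P(\text{kept})+|\theta_{(l)}|^2\,P(\text{not kept}).$$
We bound it in two ways.

Suppose that $|\theta_{(l)}|^2\ge4\tau_l$ and that $v^1_{(l)},\dots,v^{2\nu}_{(l)}$ all lie within $|\theta_{(l)}|/4$ of $\theta_{(l)}$. Then every inner product is at least $7|\theta_{(l)}|^2/16>\tau_l$, and the block is kept. By Markov's inequality, in all cases,
$$|\theta_{(l)}|^2P(\text{not kept})\le4\tau_l+32\nu E|v_{(l)}-\theta_{(l)}|^2 .$$
Together with (3.3), this gives
$$\mathcal E_l\le C(d_l+\tau_l).\tag{3.4}$$

For the second bound, write $v^1_{(l)}=w+\zeta$, where $w=\theta_{(l)}+\beta_{(l)}$ and $\zeta=\xi_{(l)}$. Write $v^2_{(l)}=w'+\zeta'$ in the same way, and put $y=E|w|^2\le2|\theta_{(l)}|^2+2d_l$. Independence of the two copies gives
$$E|\langle w,w'\rangle|\le y,\qquad E\langle w,\zeta'\rangle^2=E\langle\zeta,w'\rangle^2\le Cy/n,\qquad E\langle\zeta,\zeta'\rangle^2\le C2^l/n^2 .$$
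Since $n\tau_l=2^l\ge1$, one inner product exceeds $\tau_l$ with probability at most $C(y/\tau_l+2^{-l})$. The $\nu$ pairs are independent. Treating the cases $y/\tau_l\ge2^{-l}$ and $y/\tau_l<2^{-l}$ separately, we get $P(\text{kept})\le C(y/\tau_l+2^{-l\nu})$. Hence
$$\mathcal E_l\le C\big(d_l+|\theta_{(l)}|^2+\tau_l2^{-l\nu}\big).\tag{3.5}$$

Choose $l_n$ with $2^{l_n}\asymp n^\gamma$. Apply (3.4) for $l\le l_n$ and (3.5) for $l>l_n$, and recall that $|\theta_{(l)}|^2\le C2^{-2ls}$. By (2.1) and (3.3),
$$E\|\hat T_n-T(f)\|_G^2\le C\Big\{\sum_{l\le l_n}\frac{2^{l(2t+1)}}n+\sum_{l>\min(l_n,L)}2^{-2l(s-t)}+2^{-2L(s-t)}+\sum_{l\ge0}\frac{2^{l(2t+1-\nu)}}n\Big\}\le Cb_n^2 .$$
This proves Theorem 1(a). With the lower rates, it proves (b) and the sufficiency in (c).

If $U(x)$ is not $O(x^\gamma)$, then $n^\gamma U(1/n)$ is unbounded, by monotonicity of $U$. In that case (3.1) with $N=4$ shows that $r_n^{1/2}$ is not achievable for the basis of Lemma 3.1 with normal errors. This completes the proof of Theorem 1. ∎

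### The exact constant

For a $J\times J$ matrix $W$, let
$$\Lambda(W,\Omega,\Gamma)=\operatorname{tr}R\{(I-W)\Omega(I-W)^\top+W\Gamma W^\top\}.$$
The following facts about linear filters are standard.

**Lemma 3.3.** *Let $\Gamma=\sigma^2n^{-1}\Sigma^{-1}$, where $\Sigma$ is any symmetric matrix with $C_3I\preceq\Sigma\preceq C_4I$. For $\Omega\succeq0$, put $W_\Omega=\Omega(\Omega+\Gamma)^{-1}$ and $H=\Gamma^{-1/2}\Omega\Gamma^{-1/2}$.*

(a) *$\Psi(\Omega,\Gamma)=\min_W\Lambda(W,\Omega,\Gamma)=\Lambda(W_\Omega,\Omega,\Gamma)=\operatorname{tr}R\,\Gamma^{1/2}H(I+H)^{-1}\Gamma^{1/2}$.*

(b) *$\|W_\Omega\|^2\le C_4/C_3$.*

(c) *If $\Omega^*$ maximizes $\Psi(\cdot,\Gamma)$ on $\mathcal O$, then $\Lambda(W_{\Omega^*},\Omega,\Gamma)\le\Psi(\Omega^*,\Gamma)$ for all $\Omega\in\mathcal O$.*

Fix $M\ge3$ and put $J=\lceil Mn^\gamma\rceil$. In the proof of Theorem 2(a), the constants $c$ and $C$ do not depend on $M$. The symbols $O$ and $o$ refer to $n\to\infty$ with $M$ fixed. Write $z=(\psi_k)_{k\le J}$ and $\theta=(\theta_k)_{k\le J}$.

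Let $\Omega$ be $c/n$ times the projection on the first $\lceil n^\gamma\rceil$ coordinates. Then $\Omega\in\mathcal O$ for small $c$, and $\|H\|\le C$. Lemma 3.3(a) and (2.1) give, for large $n$,
$$\Pi_{n,J}\ge c\operatorname{tr}R\Omega\ge c\,r_n .\tag{3.6}$$

*Lower bound.* We follow Pinsker's method. Let $f=z^\top\theta$ with $\theta\sim N(0,\Omega)$. Given the design, the Bayes risk is
$$\operatorname{tr}R\,\Omega^{1/2}\Big(I+\sigma^{-2}\Omega^{1/2}\sum_{i\le n}z(X_i)z(X_i)^\top\Omega^{1/2}\Big)^{-1}\Omega^{1/2}.$$
Matrix inversion is operator convex. By Jensen's inequality and the Woodbury identity, every estimator satisfies
$$E\|\hat T_n-T(f)\|_G^2\ge\Psi(\Omega,\Gamma),\tag{3.7}$$
where the expectation includes the prior. This inequality holds in any dimension.

Fix $0<\eta<1$. Start from a maximizer $\Omega^*$, and replace each eigenvalue $x$ of its matrix $H$ by $(1-\eta)\min(x,1/\eta)$. The resulting $\Omega$ satisfies
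$$\operatorname{tr}A\Omega\le(1-\eta)C_1,\qquad\|\Omega\|\le C/(n\eta),\qquad\Psi(\Omega,\Gamma)\ge(1-\eta)^2\Pi_{n,J}.$$
Under this prior,
$$\operatorname{Var}(\theta^\top A\theta)\le2C_1\|A\|\|\Omega\|=O(n^{2s\gamma-1})\to0,$$
so $f\in\mathcal F$ with probability tending to one. Put $D^2=2J\|R\|\|\Omega\|=O(r_n)$. The variable $\|T(f)\|_G^2$ has mean at most $D^2/2$ and variance at most $D^4/(2J)$. Hence the event $S=\{f\in\mathcal F,\ \|T(f)\|_G\le D\}$ has probability tending to one.

Project an arbitrary estimator onto the ball of radius $D$ in $G$. On $S$, this does not increase the loss. By the Cauchy–Schwarz inequality, the complement of $S$ contributes at most $CD^2P(S^c)^{1/2}=o(r_n)$ to the Bayes risk of the projected estimator. Now (3.7) gives $\mathcal R_n\ge(1-\eta)^2\Pi_{n,J}-o(r_n)$. Since $\eta$ is arbitrary, (3.6) yields
$$\mathcal R_n\ge(1-o(1))\Pi_{n,J}.\tag{3.8}$$

*Upper bound.* By hypothesis, $\eta_n=JU(1/n)\to0$. Put $m=n\eta_n^{1/2}$. Then $m/n\to0$ and, for large $n$, $JU(1/m)\le\eta_n^{1/2}$. Therefore $\lambda(J,m)\to0$. Define
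$$\bar z=z\,1\{|z|^2\le m\},\qquad \bar\Sigma=E\bar z(X)\bar z(X)^\top,$$
so that $0\preceq\Sigma-\bar\Sigma\preceq\lambda(J,m)I$. Split the sample into three parts, of sizes $n'=\lfloor n/M\rfloor$, $n'$ and $n''=n-2n'$.

On the first part, run (3.2) with the least $L$ such that $2^L\ge J$. This is allowed for large $n$, because $2^LU(1/n')\to0$. The first $J$ coordinates of the output form a pilot estimate $\tilde\theta=\theta+\beta+\xi$ with
$$E|\beta|^2\le CJ^{-2s},\qquad E\xi\xi^\top\preceq CI/n'.\tag{3.9}$$

Let $\tilde\Sigma$ be the average of $\bar z\bar z^\top$ over the second part. Let $\hat\Sigma$ be its Hilbert–Schmidt projection onto the convex set of symmetric matrices with spectrum in $[C_3,C_4]$. This set contains $\Sigma$. So $\Delta=J^{-1/2}\|\hat\Sigma-\Sigma\|_2$ satisfies
$$E\Delta^2\le\frac{E|\bar z(X)|^4}{Jn'}+\lambda(J,m)^2\le\frac{C_4m}{n'}+\lambda(J,m)^2\to0.\tag{3.10}$$

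With sums taken over the third part, define
$$\check\theta=\tilde\theta+\hat\Sigma^{-1}\frac1{n''}\sum_i\bar z(X_i)\{Y_i-z(X_i)^\top\tilde\theta\},\qquad \zeta=\hat\Sigma^{-1}\frac1{n''}\sum_i\bar z(X_i)\{Y_i-f(X_i)\}.$$
Write $\check\theta=\theta+\zeta+\chi$. Put $h=f-z^\top\theta$ and $g=f-z^\top\tilde\theta$, and let $E_X$ denote integration over a new design point. Then
$$\hat\Sigma\chi=(\hat\Sigma-\bar\Sigma)(\beta+\xi)+E_X(\bar zh)+\Big\{\frac1{n''}\sum_i\bar z(X_i)g(X_i)-E_X(\bar zg)\Big\}.$$
The terms on the right are bounded as follows.

- We have $|(\hat\Sigma-\bar\Sigma)\beta|\le C_4|\beta|$.
- The first two parts are independent. So (3.9) and (3.10) give $E|(\hat\Sigma-\bar\Sigma)\xi|^2\le CE\|\hat\Sigma-\bar\Sigma\|_2^2/n'=o(J/n)$.
- Condition 3 and the Cauchy–Schwarz inequality give $|E_X(\bar zh)|\le C_4\|h\|_F\le CJ^{-s}$.
- The term in braces has second moment at most $C_4(m/n'')E\|g\|_F^2$. This is $o(J/n)$, since $E\|g\|_F^2=O(J/n)$.

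Consequently, uniformly over $\mathcal F$,
$$E|\chi|^2\le CJ^{-2s}+o(J/n).\tag{3.11}$$

Put $\hat\Gamma=\sigma^2n^{-1}\hat\Sigma^{-1}$. Let $\hat\Omega$ be the maximizer of $\Psi(\cdot,\hat\Gamma)$ on $\mathcal O$ of least Hilbert–Schmidt norm, and let $\hat W=\hat\Omega(\hat\Omega+\hat\Gamma)^{-1}$. The estimator is
$$\hat T_{n,M}=T(z^\top\hat W\check\theta).$$

Given the first two parts, $\zeta$ has mean zero and covariance at most $(n/n'')\Gamma'$, where $\Gamma'=\sigma^2n^{-1}\hat\Sigma^{-1}\Sigma\hat\Sigma^{-1}$. Both $\Gamma'-\hat\Gamma$ and $\hat\Gamma-\Gamma$ have trace norm at most $CJ\Delta/n$. If $\|W\|\le C$, exchanging these three matrices in the last argument of $\Lambda$ therefore changes its value by at most $\delta=CJ^{2t+1}\Delta/n$. Since $\theta\theta^\top\in\mathcal O$, Lemma 3.3 gives
$$\Lambda(\hat W,\theta\theta^\top,\Gamma')\le\Psi(\hat\Omega,\hat\Gamma)+\delta\le\Lambda\big(\hat\Omega(\hat\Omega+\Gamma)^{-1},\hat\Omega,\hat\Gamma\big)+\delta\le\Pi_{n,J}+2\delta .$$
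By (3.10), $E\delta=o(r_n)$. It follows that
$$E\big|R^{1/2}\{\hat W(\theta+\zeta)-\theta\}\big|^2\le(1-2/M)^{-1}\Pi_{n,J}+o(r_n).$$
By (3.11), the remaining errors satisfy
$$E|R^{1/2}\hat W\chi|^2+\|T(h)\|_G^2\le CJ^{-2(s-t)}+o(r_n)\le\{CM^{-2(s-t)}+o(1)\}r_n .$$
Let $\bar{\mathcal R}_{n,M}$ be the maximal risk of $\hat T_{n,M}$ over $\mathcal F$. Minkowski's inequality and (3.6) give
$$\bar{\mathcal R}_{n,M}\le\{1+\varepsilon_M+o(1)\}\Pi_{n,J},\qquad\text{where }\varepsilon_M\to0\text{ as }M\to\infty.\tag{3.12}$$
The only property of the errors used in (3.12) is Condition 2.

*Conclusion.* Given the design, $\hat T_{n,M}$ is linear in the responses. With normal errors, its risk on any space $F_{J'}$ is therefore $\theta^\top B\theta+c_0$ for some $B\succeq0$ and some constant $c_0$. If $\operatorname{tr}A\Omega\le C_1$ in dimension $J'$, then
$$\operatorname{tr}B\Omega\le C_1\|A^{-1/2}BA^{-1/2}\|=\max\{\theta^\top B\theta:\theta^\top A\theta\le C_1\}.$$
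So the average risk under $N(0,\Omega)$ is at most $\bar{\mathcal R}_{n,M}$, and (3.7) gives $\Pi_n\le\bar{\mathcal R}_{n,M}$.

By (3.8) and (3.12), both $\mathcal R_n$ and $\Pi_n$ now lie between $(1-o(1))\Pi_{n,J}$ and $\{1+\varepsilon_M+o(1)\}\Pi_{n,J}$. Since $M$ is arbitrary, $\mathcal R_n/\Pi_n\to1$. The remainder in (3.12) depends on the design only through $C_3$, $C_4$, $U$ and $\omega$. Letting $M$ increase slowly enough with $n$ gives the estimators of Theorem 2(a).

For (b), let $\Sigma=I$. The function $\Psi(\cdot,\Gamma)$ is concave, and both it and $\mathcal O$ are invariant under conjugation by diagonal sign matrices. So $\Omega$ may be taken diagonal. A Lagrange multiplier then gives
$$\Pi_n=\frac{\sigma^2}n\sum_k|\rho_k|\big(|\rho_k|-\vartheta a_k^{1/2}\big)_+,\qquad C_1=\frac{\sigma^2}{n\vartheta}\sum_ka_k^{1/2}\big(|\rho_k|-\vartheta a_k^{1/2}\big)_+ .$$
The second equation determines $\vartheta$, and $\vartheta\to0$. Under the scaling $j=\vartheta^{-1/(p-q)}x$, both sums become Riemann sums with bounded terms and bounded support. By (2.2), dominated convergence and polar coordinates,
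$$C_1\sim\frac{\sigma^2}n\,\frac{(p-q)I_Q\,\vartheta^{-(2p+d)/(p-q)}}{(p+q+d)(2p+d)},\qquad \Pi_n\sim\frac{\sigma^2}n\,\frac{(p-q)I_Q\,\vartheta^{2-(2p+d)/(p-q)}}{(p+q+d)(2q+d)} .$$
Eliminating $\vartheta$ proves (b).

For (c), note that $\limsup_nn^\gamma U(1/n)>0$. Apply Lemma 3.1 to the modulus $U_M=\min(MU,1)$, where $M\ge1$. The resulting basis satisfies Condition 4($U$), by Lemma 2.1(i). For large $n$, (3.1) gives
$$\mathcal R_n\ge c\{MU(1/n)\}^{2(s-t)},$$
with $c$ independent of $M$. Here $\Sigma=I$, so that for $\Omega\in\mathcal O$ in any dimension,
$$\Psi(\Omega,\Gamma)\le\sum_k\rho_k^2\min(\Omega_{kk},\sigma^2/n)\le Cr_n .$$
Thus $\limsup_n\mathcal R_n/\Pi_n\ge cM^{2(s-t)}$, which completes the proof of Theorem 2. ∎

**Proof of the Corollary.** Take $U(x)=x^{1-2/r}$. Then $1-2/r\ge\gamma$ exactly when $r\ge2+d/p$, and the same holds with strict inequalities. It remains to check that the extremal bases are bounded in $L^r$. For the basis built from $U_M$, $M\ge1$, we have
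$$\|2^{-l/2}g_l\|_{L^r}^2=2^{-l}\mu_l^{2/r-1}\le M,$$
and $M=1$ gives the basis built from $U$. Lemma 3.1(b) finishes the proof. ∎

## Appendix

**Proof of Lemma 2.1.** For (i), let $\mu=P(K_J(X)>m)$ and suppose that $CJU(1/m)<1$. We have
$$m\mu\le E[K_J1\{K_J>m\}]\le CJU(\mu).$$
If $m\mu\ge1$, then $U(\mu)\le m\mu\,U(1/m)$, which gives a contradiction. So $\mu<1/m$. Since $u^2\le K_J\|u\|_F^2$ for $u\in F_J$, we obtain $\lambda(J,m)\le CJU(1/m)$.

Case (ii) reduces to (i) by Hölder's inequality. In case (iii), $\lambda(J,m)=0$ once $Jm^{-1/a}$ is small enough. Case (iv) follows from $P(K_J>m)\le C_4J/m$.

For the last statement, note that $\lambda(J,m)$ is nondecreasing in $J$ and decreases to zero as $m\to\infty$. Choose $m_J\ge1$ with $\lambda(J,m_J)\le1/J$. Then
$$U(x)=\sup_JJ^{-1}\min(1,m_Jx)$$
is a modulus. Suppose that $JU(1/m)\le x\le1/2$, and put $J'=\lceil J/x\rceil-1\ge J$. Then $U(1/m)<1/J'$, so $m>m_{J'}$. Hence $\lambda(J,m)\le1/J'\le2x$. ∎

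**Proof of Lemma 3.1.** The unit cube and the unit interval are isomorphic as measure spaces, so we work on $[0,1]$. Since $U(x/2)\ge U(x)/2$, we have $\mu_{l+1}\le\mu_l/2$. Let $g_l$ be the normalized Haar function of mean zero supported on $[0,\mu_l]$. These functions belong to different generations of the Haar system.

In generation $i$ there remain $N\in\{2^i-1,2^i\}$ Haar functions. They have disjoint supports and supremum $2^{i/2}$. If $N\ge1$, transform them by the orthogonal discrete cosine matrix of order $N$, whose entries are at most $(2/N)^{1/2}$ in absolute value. The new functions are bounded by $2$. Adding the constant function, we obtain an infinite sequence bounded by $2$ which, together with the $g_l$, is a complete orthonormal system.

Assign to block $l$ the function $g_l$ and the next $2^l-1$ members of the bounded sequence. Mix them by the orthogonal matrix of order $2^l$ whose columns are the discrete Haar vectors, attaching $g_l$ to the constant column. Call the results $\psi_k$, $k\in B_l$. The constant column has entries $2^{-l/2}$, which gives (a). The other nonzero entries in each row have absolute values $2^{-1/2},2^{-1},\dots,2^{-l/2}$. Their sum is less than $5/2$, which gives (b).

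Finally, let $S$ have measure $x$. Because $2^{-l}\le U(\mu_l)$,
$$\int_S\psi_k^2\le2^{1-l}\min(1,x/\mu_l)+50x\le52\,U(x).\qquad∎$$

**Proof of Lemma 3.2.** Consider stage $l$. Write $i=L-l$, $m=m_l$, $z=z(X)$, $K=|z|^2$ and $\kappa_l=n_l/m_l$. Since $2^L\le n$ and $n\ge14$,
$$2^{i/4}/14\le\kappa_l\le2^{i/4}/7 .$$
Also $2^{l+1}U(1/m)\le2^{l+1+i/2}U(1/n)\le2^{1-i/2}$. Choose $i_0$ with $\omega(2^{1-i_0/2})\le C_3/2$. For $i\ge i_0$ and any vector $u$, Conditions 3 and 4($U$) give
$$E\frac{(z^\top u)^2}{m+K}\ge\frac1{2m}E[(z^\top u)^21\{K\le m\}]\ge\frac{C_3}{4m}|u|^2 .$$
Let $\alpha_l=C_3/4$ if $i\ge i_0$, and let $\alpha_l=0$ otherwise. The matrix $\Phi=I-zz^\top/(m+K)$ then satisfies
$$0\preceq E\Phi^2\preceq E\Phi\preceq(1-\alpha_l/m)I.\tag{A.1}$$
Put $\pi_l=\exp(-\alpha_l\kappa_l)$ for $l\le L$, and $\pi_{L+1}=1$. Then every $\pi_l$ is at most $1$, and
$$\pi_{l+1}\le C\exp(-c\,2^{(L-l)/4}),\qquad0\le l\le L.\tag{A.2}$$
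By linearity, $v=w+\xi$, where $w$ is produced by (3.2) from the responses $f(X)$, and $\xi$ from the errors $Y-f(X)$.

*The signal.* Let $\theta^l=(\theta_k)_{k<2^{l+1}}$, $u=w-\theta^l$, $h=f(X)-z^\top\theta^l$ and $y=z^\top u$. One update replaces $u$ by $u'=u+z(h-y)/(m+K)$. Therefore
$$|u'|^2=|u|^2+\frac{2y(h-y)}{m+K}+\frac{K(h-y)^2}{(m+K)^2}\le|u|^2+\frac{h^2-y^2}{m+K}.$$
Put $\delta_l=\sum_{k\ge2^l}\theta_k^2\le C2^{-2ls}$. The new observation is independent of $u$, and $Eh^2\le C_4\delta_l$. So
$$E|u'|^2\le(1-\alpha_l/m)E|u|^2+C_4\delta_l/m .$$
Let $e_l$ be the value of $E|u|^2$ at the end of stage $l$, with $e_{-1}=0$. At the start of that stage, $E|u|^2\le e_{l-1}+\delta_l$. Hence
$$e_l\le\pi_le_{l-1}+(1+C_4\kappa_l)\delta_l .$$
Iterating this inequality and using (A.2), we get
$$e_L\le\sum_{l\le L}(1+C_4\kappa_l)\delta_l\pi_{l+1}\le C2^{-2Ls}\sum_{i\ge0}2^{i/4+2is}e^{-c2^{i/4}}\le C2^{-2Ls}.$$
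This is the bound for $\beta=w-\theta^L$.

*The noise.* One update replaces $\xi$ by $\Phi\xi+z\{Y-f(X)\}/(m+K)$. The error has conditional mean zero. So $V=E\xi\xi^\top$ is replaced by a matrix
$$V'\preceq E(\Phi V\Phi)+\sigma^2E\frac{zz^\top}{(m+K)^2}.$$
The matrix $\Phi^2/m+zz^\top/(m+K)^2$ has eigenvalue $1/(m+K)$ in the direction of $z$, and $1/m$ in the orthogonal directions. It is therefore at most $I/m$. By (A.1), for any $b\ge0$,
$$V\preceq(\sigma^2/m+b)I\quad\text{implies}\quad V'\preceq\{\sigma^2/m+(1-\alpha_l/m)b\}I .$$
Let $V_l$ be the value of $V$ at the end of stage $l$, with $V_{-1}=0$. Then $\|V_l\|\le\sigma^2/m_l+\pi_l\|V_{l-1}\|$. By (A.2),
$$\|V_L\|\le\sigma^2\sum_{l\le L}\frac{\pi_{l+1}}{m_l}\le\frac{C\sigma^2}n\sum_{i\ge0}2^{i/2}e^{-c2^{i/4}}\le\frac{C\sigma^2}n.\qquad∎$$

**Proof of Lemma 3.3.** Completing the square gives
$$\Lambda(W,\Omega,\Gamma)=\Psi(\Omega,\Gamma)+\operatorname{tr}R(W-W_\Omega)(\Omega+\Gamma)(W-W_\Omega)^\top .$$
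This and the substitution $\Omega=\Gamma^{1/2}H\Gamma^{1/2}$ prove (a). The identity $W_\Omega=\Gamma^{1/2}H(I+H)^{-1}\Gamma^{-1/2}$ proves (b).

For (c), the derivative of $\Psi(\cdot,\Gamma)$ at $\Omega^*$ in the direction $\Omega-\Omega^*$ is
$$\operatorname{tr}R(I-W_{\Omega^*})(\Omega-\Omega^*)(I-W_{\Omega^*})^\top=\Lambda(W_{\Omega^*},\Omega,\Gamma)-\Psi(\Omega^*,\Gamma).$$
It is nonpositive because $\Omega^*$ is a maximizer over the convex set $\mathcal O$. ∎
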